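# Uniformly Stable Brackets: Every Uniform Convergence Rate Has a Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform convergence and uniform stability are the two classical ways to bound generalization error with high probability. Stability is known to succeed on problems where uniform convergence fails. We show that it also succeeds wherever distribution-free uniform convergence does, and at the same rate up to logarithms.

Consider any class of models with any loss in $[0,1]$, and let $\mathfrak R_n$ be its worst-case Rademacher complexity. We prove that there is a randomized proper learning algorithm whose loss lies, at every dataset and every point, between two functions with uniform stability $\tilde O(\mathfrak R_n+n^{-1/2})$. The empirical means of both functions are within the same amount of the least empirical loss. No convexity, label structure or bound on the size of the domain is assumed. We obtain the whole trade-off between stability and accuracy and show that it is optimal up to logarithms. As an application, we extend the optimal rate for learning under targeted data poisoning from binary classification to arbitrary bounded losses.

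## 1 Introduction

We study the range of generalization bounds that can be proved by uniform stability. Let $Z$ be a domain, $\mathcal F$ a class of models and $\ell\colon\mathcal F\times Z\to[0,1]$ a loss. We identify a model with its loss function and write $f(z)$ for $\ell(f,z)$. We write $Pf$ for the mean of $f$ under a distribution $P$, and $P_s$ for the empirical distribution of a dataset $s\in Z^n$. A learning algorithm $A$ maps $s$ to a random model in $\mathcal F$, and $\ell_A(s,z)$ denotes the expected loss of this model at $z$. To avoid measurability questions we take $Z$ and $\mathcal F$ to be finite. Their sizes appear in none of our bounds (see Remark 3.3).

Uniform convergence controls all models at once. Its distribution-free rate is given by the Rademacher complexity
$$\mathfrak R_m\doteq\max_{z_1,\dots,z_m\in Z}\ \mathbb E_{\sigma\sim\{\pm1\}^m}\Big[\max_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(z_i)\Big].$$
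We put $\rho_m\doteq\mathfrak R_m+1/\sqrt m$. Stability instead restricts the way the output depends on the data [BE02]. Feldman and Vondrák [FV18] formulate it for arbitrary data-dependent functions, and this generality will be essential here.

**Definition 1.1.** A function $M\colon Z^n\times Z\to[0,1]$ is *$\gamma$-stable* if $|M(s,z)-M(s',z)|\le\gamma$ for all $z\in Z$ and all datasets $s,s'$ that differ in one position.

Write $M(s)$ for $M(s,\cdot)$. If $M$ is $\gamma$-stable, $s\sim P^n$, $n\ge2$ and $\delta\le1/2$, then
$$\big|\mathbb E[PM(s)-P_sM(s)]\big|\le\gamma,\tag{1}$$
$$\Pr\Big[PM(s)-P_sM(s)\ge c\Big(\gamma\log n\log\tfrac1\delta+\sqrt{\tfrac{\log(1/\delta)}n}\Big)\Big]\le\delta.\tag{2}$$
The first bound is from [BE02]. The second is from [BKZ20] and sharpens [FV18, FV19], which gave the first tail bounds that are useful when $\gamma\ge1/\sqrt n$. The factor $\log n$ has since been removed [NN26], and the resulting bound is tight [Dew26].

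The consequences of stability are thus well understood. Much less is known about the problems to which it can be applied. Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS10] showed that every learnable problem has a stable learner, by running a learner on a subsample. On a subsample of size $m$, empirical risk minimization (ERM) has
$$\text{stability }m/n\qquad\text{and excess loss }O(\rho_m).\tag{3}$$
When $\rho_m\approx m^{-1/2}$, this proves a rate of only $n^{-1/3}$. The loss can be avoided when there is a suitable strongly convex regularizer [BE02, SSSS10], and for binary classification [DF20]. Does stability recover the rate of uniform convergence in general?

To pose the question correctly, note that a stability proof does not need the loss itself to be stable. A stable upper bound on the loss suffices, and this is how Bousquet and Elisseeff treat classification by means of a margin loss.

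**Definition 1.2.** A *$(\gamma,\alpha)$-majorant* for $A$ is a $\gamma$-stable function $M^+\ge\ell_A$ such that
$$P_sM^+(s)\le\min_{f\in\mathcal F}P_sf+\alpha\quad\text{for every }s\in Z^n.$$
A *$(\gamma,\alpha)$-bracket* consists of such a majorant and a $\gamma$-stable function $M^-\le\ell_A$ such that $P_s\big(M^+(s)-M^-(s)\big)\le\alpha$ for every $s$.

By (1), an algorithm with a $(\gamma,\alpha)$-majorant has expected excess loss at most $\alpha+\gamma$ under every distribution, and (2) gives the corresponding high-probability bound. A bracket says in addition that the loss is within $\alpha$ of a stable function on an average example.

### 1.1 Our Results

Our main result improves the stability in (3) by a factor of about $\rho_m$, for every learning problem.

**Theorem 1.3.** *There is an absolute constant $c$ with the following property. For every learning problem with loss in $[0,1]$ and all $1\le m\le n$, some learning algorithm on $n$ examples has a $(\gamma,\alpha)$-bracket with*
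$$\alpha=c\,\rho_m\log^4(2m),\qquad\gamma=\frac mn\,\alpha.$$
*In particular, one can have $\gamma=\alpha=c\,\rho_n\log^4(2n)$.*

Thus every distribution-free learning rate that follows from Rademacher complexity also follows, up to logarithms, from (1) and (2). The reverse is false, as stochastic convex optimization shows [SSSS10].

Three lower bounds explain the form of the theorem. Call a problem *symmetric* if for each $z$ there is a point $z^*$ with $f(z^*)=1-f(z)$ for all $f\in\mathcal F$. Binary classification is an example, as is absolute loss with labels in $\{0,1\}$.

**Proposition 1.4.**

*(a) In every symmetric problem, a $(\gamma,\alpha)$-majorant satisfies $\alpha+\gamma n/m\ge\mathfrak R_m/2$ for all $m\le n$.*

*(b) For every $n$ there is a problem with $\mathfrak R_m=O(m^{-1/2})$ for all $m$ in which the following holds. If $\ell_A$ is its own $(\gamma,\alpha)$-majorant, then $\alpha+\gamma=\Omega(n^{-1/3})$.*

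*(c) For every $n$ there is a problem in which ERM has expected excess loss $O(m^{-1/2})$ for all $m$ and all distributions, but every $(\gamma,\alpha)$-majorant has $\alpha+\gamma=\Omega(n^{-1/3})$.*

By (a), stability and uniform convergence are equivalent on each symmetric problem, apart from logarithms and the term $1/\sqrt m$. By (b), the brackets in Theorem 1.3 cannot be replaced by stability of the loss itself. By (c), uniform convergence cannot be replaced by learnability. Under either change the subsampling rate $n^{-1/3}$ becomes optimal.

Theorem 1.3 is a statement about sample complexity. Its algorithm is the solution of a linear program over all datasets, and we make no claim of efficiency. We also leave open the right power of the logarithm.

**Our techniques.** By minimax duality, it suffices to bound the gain of an attacker who sees a random test point from the dataset and then changes a $1/m$ fraction of the dataset. The corrupted dataset can carry an unbounded amount of information about the test point, so a direct information bound is of no use.

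We turn the attack into a reversible random walk that repeatedly performs and undoes corruptions. Forward in time, the test points met by the walk are samples from the current dataset. Backward in time, they are samples from the learner's posterior. Evaluating a single model on these points compares the two distributions.

The comparison needs about $m$ test points, and $m$ corruptions can replace the entire dataset. The main step is to keep the losses of all models nearly unchanged meanwhile. We attach blocks of $1,2,4,\dots$ random examples, called anchors, to the dataset, and slow down each corruption according to the smallest block it touches. Nets built on the anchors that survive the walk can be described cheaply from either of its endpoints. This lets us combine chaining with the forward–backward martingale decomposition of Lyons and Zheng [LZ88].

Nets built on a subsample were used for stability by Dagan and Feldman [DF20]. Reversible chains arise as duals of Lipschitz extension problems in the work of Ball [Bal92], and the decomposition of [LZ88] was brought to that subject in [NPSS06]. The argument of [NPSS06] needs a martingale inequality in the relevant norm, which Rademacher complexity does not provide. The anchors take its place.

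**Applications.** Suppose that an adversary sees the test point and then replaces $k$ of the $n$ training examples. We obtain a proper randomized learner with excess loss $\tilde O(\rho_{\lfloor n/k\rfloor})$ against this adversary, for every bounded loss. For a class with $\rho_m\le\sqrt{D/m}$ this is $\tilde O(\sqrt{Dk/n})$, whereas subsampling gives $(Dk/n)^{1/3}$. The square-root rate was known for binary classification, where it is optimal [CKMW25]. We also show that, for real-valued prediction, a bracket can itself serve as a stable predictor. Details are in Section 6.

### 1.2 Additional related work

The closest result is that of Dagan and Feldman [DF20]. For binary classes of VC dimension $d$, they give a $\gamma$-stable learner with excess error $\alpha$ from $\tilde O(d/(\gamma\alpha)+d/\alpha^2)$ examples, and a nearly matching lower bound. Their algorithm runs the exponential mechanism on a net built from a subsample; see also [HKLM22]. Its loss is itself stable, so by Proposition 1.4(b) the method cannot extend to all losses.

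Strongly convex regularization gives stability in Euclidean and some other geometries [AK22, VMR24]. The existence of such regularizers is tied to online learnability [SST11], which fails already for thresholds on the line. Bagging stabilizes every algorithm on average over the deleted example [SBW24], but this does not control the worst replacement. Trade-offs between stability and accuracy in particular estimation problems are studied in [CLB26].

## 2 Preliminaries

For a signed measure $\nu$ on $Z$ we write $\nu f=\sum_z\nu(z)f(z)$ and define
$$\phi(\nu)\doteq\min_{f\in\mathcal F}\nu f,\qquad\|\nu\|_{\mathcal F}\doteq\max_{f\in\mathcal F}|\nu f|,\qquad\|\nu\|_1\doteq\sum_z|\nu(z)|.$$
The unit mass at $z$ is $\mathbf 1_z$, and $d(s,s')$ is the Hamming distance. The letter $c$ denotes absolute constants that may change from line to line, and $\log$ has base 2. By Jensen's inequality $m\mathfrak R_m$ is nondecreasing, and hence so is $m\rho_m$.

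Fix $m\ge1$. For a sufficiently large absolute constant $c_0\ge1$, put
$$H\doteq c_0\,m\rho_m^2\log^2(2m)\ge1,\qquad\varepsilon\doteq\sqrt{H/m}=\sqrt{c_0}\,\rho_m\log(2m).$$

**Nets.** A $\tau$-net on $W\subseteq Z$ is a subset of $\mathcal F$ that approximates each $f\in\mathcal F$ to within $\tau$ at all points of $W$. For each $\tau$ and $W$ we fix a smallest net $\mathcal N(\tau,W)$. The next two lemmas are standard.

**Lemma 2.1.** *If $|W|\le4m$ and $0<\tau\le1$, then $\ln|\mathcal N(\tau,W)|\le\min\{H/\tau^2,\ 4m\ln(2/\tau)\}$.*

*Proof.* Dividing $[0,1]^W$ into cubes of side $\tau$ gives the second bound. The function $\tau^2\ln(2/\tau)$ increases on $(0,1]$, so this also gives the first bound when $\tau<8\rho_m$.

Let $\mathrm{fat}(\tau)$ be the largest number of points that $\mathcal F$ shatters with margin $\tau$. The covering bound of [ABCH97] gives, for nonempty $W$,
$$\ln|\mathcal N(\tau,W)|\le c\,(1+\mathrm{fat}(\tau/8))\log^2(2|W|/\tau).$$
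As in [SST10], suppose that $k\ge1$ points are shattered with margin $\theta>\mathfrak R_m$. Then $k<m$. Repeating each point $\lfloor m/k\rfloor$ times and using Khintchine's inequality gives $m\mathfrak R_m\ge\theta\sqrt{km}/2$. Hence $\mathrm{fat}(\theta)\le4m\rho_m^2/\theta^2$, and the first bound follows for $\tau\ge8\rho_m$. ∎

**Lemma 2.2.** *Let $z_1,\dots,z_k$ be independent samples from $P$, where $k\le2m$, and let $0<\tau\le1$. Then*
$$\mathbb E\max_{f,g\in\mathcal F}\Big[k\,P\big(|f-g|>5\tau\big)-2\,\#\{i:|f(z_i)-g(z_i)|>\tau\}\Big]\le8H/\tau^2.$$

*Proof.* By Jensen's inequality we may replace the first term by the corresponding count on an independent sample $z_1',\dots,z_k'$. Let $\tilde f,\tilde g$ approximate $f,g$ in the $\tau$-net on all $2k$ points, and let $u$ be the indicator of $|\tilde f-\tilde g|>3\tau$. The difference of counts is at most $\sum_i(u(z_i')-2u(z_i))$, and there are at most $e^{2H/\tau^2}$ choices of $u$.

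Now swap each pair $z_i,z_i'$ with probability $1/2$. For fixed $u$ the summands are independent, and each is $0$, is $-1$, or is uniform on $\{1,-2\}$. Each summand $Y$ therefore satisfies $\mathbb Ee^{Y/4}\le1$. So the expected maximum is at most $4\cdot2H/\tau^2$. ∎

**Subgaussian measures.** Let $\mathcal M$ be a random signed measure and $V\ge0$ a random variable. We call $\mathcal M$ *$V$-subgaussian* if
$$\mathbb E\exp(\lambda\,\mathcal Mh-\lambda^2V/2)\le1\quad\text{for all }\lambda\in\mathbb R\text{ and }h\colon Z\to[-1,1].$$

**Lemma 2.3.** *Let $\mathcal M$ be $V$-subgaussian.*

*(i) Let $p$ be a distribution on finitely many functions with values in $[-b,b]$. For any random element $\hat h$ of its support, which may depend on $\mathcal M$,*
$$\mathbb E|\mathcal M\hat h|\le b\sqrt{2\,\mathbb EV\cdot\mathbb E\ln(2/p(\hat h))}.$$

*(ii) If $\mathcal M$ is supported on a fixed set $W$ with $|W|\le4m$, then $\mathbb E\|\mathcal M\|_{\mathcal F}\le c\log(2m)\sqrt{H\,\mathbb EV}$.*

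*Proof.* (i) For $\lambda>0$, the sum $\sum_{h,\pm}\frac{p(h)}2\exp(\pm\lambda\mathcal Mh/b-\lambda^2V/2)$ has mean at most 1. Keep only the term given by $\hat h$ and the sign of $\mathcal M\hat h$. Jensen's inequality gives
$$\lambda\,\mathbb E|\mathcal M\hat h|/b\le\lambda^2\,\mathbb EV/2+\mathbb E\ln(2/p(\hat h)).$$
Now optimize over $\lambda$.

(ii) Let $f$ attain the norm, let $f_0=0$, and for $i\ge1$ let $f_i$ approximate $f$ in $\mathcal N(2^{-i},W)$. On $W$ we have $f=\sum_{i\ge1}(f_i-f_{i-1})$ and $|f_i-f_{i-1}|\le3\cdot2^{-i}$. Apply (i) to each difference, with $p$ uniform on its possible values. By Lemma 2.1, the $i$-th term contributes at most $c\sqrt{\mathbb EV}\min\{\sqrt H,\,2^{-i}\sqrt{mi}\}$. Use the first bound for $i\le\log(2m)$ and the second for larger $i$. ∎

We will apply this lemma conditionally. By the Cauchy–Schwarz inequality, its bounds keep their form when the conditioning is averaged out.

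**Reversible walks.** Consider a finite multigraph with edge weights $w(e)>0$ and a positive distribution $\pi$ on its vertices. Let $(X_t)_{t\in[0,1]}$ start from $\pi$ and leave each vertex $x$ along each incident edge $e$ at rate $w(e)/\pi(x)$. This walk is stationary, and it crosses $e$ in each direction $w(e)$ times in expectation. Its time reversal, including the record of the edges used, has the same law.

Let $\psi_t(e)$ be bounded signed measures, indexed by the edges at $X_{t-}$ and determined by the walk before time $t$. Their *compensated sum* over a time interval $\Gamma$ is
$$\mathcal M=\sum_{\text{jumps }(t,e),\ t\in\Gamma}\psi_t(e)\;-\;\int_\Gamma\ \sum_{e\ni X_{t-}}\frac{w(e)}{\pi(X_{t-})}\,\psi_t(e)\,dt.$$
The integral is called the *compensator*. The following is a standard self-normalized inequality (cf. [Del09]).

**Lemma 2.4.** *Conditionally on the walk up to the start of $\Gamma$, the measure $\mathcal M$ has mean zero and is $V$-subgaussian, where $\mathbb EV=2\,\mathbb E\sum_{\rm jumps}\|\psi_t(e)\|_1^2$.*

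*Proof.* Compensated sums are martingales. For bounded real $u_t(e)$ determined by the past, so is the exponential of $\sum_{\rm jumps}u$ minus the compensator of $e^u-1$. Take $u=y-y^2/2$ with $y=\lambda\,\psi_t(e)h$, and use $e^{y-y^2/2}\le1+y+y^2/2$. This proves the claim with $V$ equal to $\sum_{\rm jumps}\|\psi_t(e)\|_1^2$ plus its compensator. ∎

## 3 From Brackets to Targeted Attacks

An *attack* is a random tuple $(S,I,\xi,S')\in Z^n\times[n]\times\{4,-2\}\times Z^n$ in which $S$, $I$ and $\xi$ are independent, and $I$ and $\xi$ are uniform. We think of $S$ as the clean dataset, $S_I$ as the test point, and $S'$ as a corruption that may depend on everything else. The weight $\xi$ has mean 1, and its sign tells whether the attacker wants the loss at the test point to go up or down.

Define the signed measure $Q_{s'}$ and the *gain* $G$ of the attack by
$$Q_{s'}\doteq\mathbb E[\xi\,\mathbf 1_{S_I}\mid S'=s'],\qquad G\doteq\mathbb E\,\phi(Q_{S'})-\mathbb E\,\phi(P_S).$$
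Thus $G$ is the excess loss of the best learner that knows the law of the attack and sees only $S'$.

**Lemma 3.1.** *If every attack satisfies $G\le\alpha+2\gamma\,\mathbb E\,d(S,S')$, then some algorithm has a $(\gamma,\alpha)$-bracket.*

*Proof.* For an algorithm $A$, define the Lipschitz envelopes
$$M^+(s,z)=\max_{s'}\big[\ell_A(s',z)-\gamma d(s,s')\big],\qquad M^-(s,z)=\min_{s'}\big[\ell_A(s',z)+\gamma d(s,s')\big].$$
They are $\gamma$-stable and satisfy $0\le M^-\le\ell_A\le M^+\le1$. The quantity
$$2P_sM^+(s)-P_sM^-(s)-\phi(P_s)\tag{4}$$
is the sum of the two nonnegative terms $P_sM^+(s)-\phi(P_s)$ and $P_s(M^+(s)-M^-(s))$. So it suffices to find $A$ for which (4) is at most $\alpha$ for every $s$.

The maximum of (4) over $s$ equals the maximum, over $s$ and datasets $(s^{i,+},s^{i,-})_{i\in[n]}$, of
$$\frac1n\sum_{i=1}^n\Big[2\ell_A(s^{i,+},s_i)-\ell_A(s^{i,-},s_i)-2\gamma d(s,s^{i,+})-\gamma d(s,s^{i,-})\Big]-\phi(P_s).$$
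This expression is affine in $A$, which ranges over a product of simplices. By the minimax theorem, the maximizer may be made to move first with a mixed strategy.

Draw $(S,(S^{i,\pm})_i)$ from this strategy, draw $I$ and $\xi$ independently, and put $S'=S^{I,\operatorname{sign}\xi}$. This is an attack, and the expected payoff is
$$\mathbb E[\xi\,\ell_A(S',S_I)]-\gamma\,\mathbb E\big[|\xi|\,d(S,S')\big]-\mathbb E\,\phi(P_S).$$
The minimum of the first term over $A$ is $\mathbb E\,\phi(Q_{S'})$. Since $|\xi|\ge2$, the value of the game is at most $\alpha$. ∎

Theorem 1.3 now reduces to the following bound, which we prove in Section 4.

**Proposition 3.2.** *For every $m\ge1$, an attack with $\mathbb E\,d(S,S')\le n/m$ has gain at most $\alpha_m\doteq c\,\rho_m\log^4(2m)$.*

*Proof of Theorem 1.3.* Let $\alpha=\alpha_m$ and $\gamma=\alpha m/n$. Consider an attack, and put $\eta=\mathbb E\,d(S,S')/n\le1$. If $\eta\le1/m$, then $G\le\alpha$. Otherwise $m'=\lfloor1/\eta\rfloor$ satisfies $1/(2\eta)\le m'\le m$. Since $m\alpha_m$ is nondecreasing in $m$,
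$$G\le\alpha_{m'}\le\frac m{m'}\,\alpha\le2\eta m\alpha=2\gamma\,\mathbb E\,d(S,S').$$
In both cases the hypothesis of Lemma 3.1 holds. ∎

**Remark 3.3.** For infinite $Z$ and $\mathcal F$, apply the theorem to all finite subproblems and take a limit point using Tychonoff's theorem. The same conclusion follows, with $\ell_A(s,\cdot)$ in the pointwise closure of the convex hull of $\mathcal F$.

## 4 The Gain of a Targeted Attack

Fix an attack with $\mathbb E\,d(S,S')\le n/m$. Let $D\subseteq[n]$ be the set of positions where $S$ and $S'$ differ.

**Anchors.** Put $L=\lceil\log m\rceil$. For $0\le l\le L+1$, let $B_l=\{2^l,\dots,2^{l+1}-1\}$ be a block of $2^l\le4m$ *slots*. An *index vector* $a$ assigns a position $a_j\in[n]$ to every slot $j$. Given a dataset $s$, the point $s_{a_j}$ is the *anchor* in slot $j$.

Let $\kappa(a,D)$ be the least $l<L$ such that $a_j\in D$ for some $j\in B_l$, and let $\kappa(a,D)=L$ if there is no such $l$. The event $\kappa(a,D)=l$ does not depend on the slots in $B_{l+1}$ or in later blocks. If $a$ is uniform and independent of the attack, then
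$$\Pr[\kappa(a,D)=l]\le2^l/m.\tag{5}$$
For $l<L$ this is a union bound, and for $l=L$ it is trivial.

**The walk.** The graph has *clean* vertices $(s,a)_0$ and *corrupted* vertices $(s',a)_1$. With probability $1/2$ the distribution $\pi$ picks $(S,a)_0$, and otherwise it picks $(S',a)_1$. In both cases $a$ is uniform and independent of the dataset. Vertices of probability zero are omitted. We write $P_x$ for the empirical distribution of the dataset at a vertex $x$.

To define the edges, draw $\omega=(S,I,\xi,S',a)$ with $a$ uniform and independent of the attack, and let $l=\kappa(a,D)$. For every outcome $\omega$ and every slot $j\in B_{l+1}$, we create an edge $e$ of weight $\Pr[\omega]/2$ between
$$(S,\,a^{j\leftarrow I})_0\qquad\text{and}\qquad(S',\,a)_1.$$
Here $a^{j\leftarrow I}$ is $a$ with $a_j$ replaced by $I$. The edge has *type* $l$, it *uses* slot $j$, and it carries the signed measure
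$$J(e)\doteq2^{-l-1}\,\xi\,\mathbf 1_{S_I}.$$
Note that $S_I$ is the anchor in slot $j$ at the clean endpoint. We say that $e$ *touches* slot $j$ and every slot $j'$ with $a_{j'}\in D$. An untouched slot has the same anchor at both endpoints.

Let $(X_t)_{t\in[0,1]}$ be the stationary walk on this graph. Let $K_h$ be the number of pairs consisting of a jump and a slot of $B_h$ that the jump touches.

**Lemma 4.1.**

*(i) The expected number of jumps of type $l$ is at most $2\cdot4^l/m$.*

*(ii) $\mathbb EK_h\le3\cdot4^h/m$.*

*(iii) $\mathbb E\sum_{\rm jumps}\|P_{X_t}-P_{X_{t-}}\|_1^2\le8/m$.*

*Proof.* An outcome $\omega$ gives $2^{\kappa+1}$ edges, each crossed $\Pr[\omega]$ times in expectation. So (i) follows from (5).

For (ii), the jumps that use a slot of $B_h$ have type $h-1$ and contribute at most $2\cdot4^{h-1}/m$. If $a_{j'}\in D$ for some $j'\in B_h$, then $\kappa\le h$. So the remaining touches contribute at most
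$$2^{h+1}\,\mathbb E\,\#\{j'\in B_h:a_{j'}\in D\}\le2\cdot4^h/m.$$

For (iii), condition on the attack and suppose that $\beta=|D|/n>0$. Extend $a$ to an infinite i.i.d. sequence. Then $2^\kappa$ is at most the first $j$ with $a_j\in D$, which has mean $1/\beta$. Since $\|P_S-P_{S'}\|_1\le2\beta$, the expectation in (iii) is at most $\mathbb E[2^{\kappa+1}\cdot4\beta^2]\le8\,\mathbb E\beta\le8/m$. ∎

We next compute the rate at which $J$ flows through each vertex. For a clean vertex $x=(s,a)_0$, define
$$q_l(i)\doteq\mathbb E\big[\xi\cdot\mathbb 1\{\kappa(a,D)=l\}\ \big|\ S=s,\ I=i\big],\qquad\tilde P_x\doteq\sum_{l=0}^L2^{-l-1}\sum_{j\in B_{l+1}}q_l(a_j)\,\mathbf 1_{s_{a_j}}.$$

**Lemma 4.2.** *The sum $\sum_{e\ni x}\frac{w(e)}{\pi(x)}J(e)$ equals $Q_{s'}$ if $x=(s',a)_1$, and equals $\tilde P_x$ if $x$ is clean. From a clean vertex, jumps that use any given slot occur at rate at most 1.*

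*Proof.* At $(s',a)_1$, every outcome with these values of $S'$ and $a$ contributes $2^{\kappa+1}$ edges. Their measures sum to $\xi\mathbf 1_{S_I}$. Since $a$ is independent of the attack, we obtain $Q_{s'}$.

Now let $x=(s,a)_0$ and $j\in B_{l+1}$. The edges at $x$ that use $j$ come from the outcomes with $S=s$, $I=a_j$ and $\kappa=l$ whose index vector agrees with $a$ outside slot $j$. There are $n$ such vectors, which cancels the factor $\Pr[I=a_j]=1/n$. The event $\kappa=l$ is the same for all of them. Hence these edges have total rate
$$\Pr[\kappa(a,D)=l\mid S=s,\ I=a_j]\le1,$$
and they contribute $2^{-l-1}q_l(a_j)\mathbf 1_{s_{a_j}}$ to the sum. ∎

Let $\mathcal J$ be the sum of $J(e)$ over all jumps from a clean vertex to a corrupted one. By Lemma 4.2, the corresponding compensated sum is
$$\mathcal M\doteq\mathcal J-\int_0^1\mathbb 1\{X_t\text{ clean}\}\,\tilde P_{X_t}\,dt.\tag{6}$$
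We need three estimates. They say that $\tilde P_x$ is close to $P_x$, that $\mathcal M$ is small, and that $P_{X_t}$ hardly moves in the norm $\|\cdot\|_{\mathcal F}$.

**Lemma 4.3.** *For $x\sim\pi$ conditioned to be clean, $\mathbb E\|\tilde P_x-P_x\|_{\mathcal F}\le c\,\varepsilon\log^2(2m)$.*

*Proof.* Since $\sum_lq_l(i)=\mathbb E\xi=1$, we have
$$\tilde P_x-P_x=\sum_{l=0}^L\Big[2^{-l-1}\sum_{j\in B_{l+1}}q_l(a_j)\mathbf 1_{s_{a_j}}-\frac1n\sum_{i=1}^nq_l(i)\mathbf 1_{s_i}\Big].$$
The function $q_l$ depends only on $s$ and the blocks $B_0,\dots,B_l$. Given these, the $l$-th term is a centered i.i.d. average. By symmetrization, its expected norm is at most twice that of
$$2^{-l-1}\sum_{j\in B_{l+1}}\sigma_j\,q_l(a_j)\,\mathbf 1_{s_{a_j}},$$
where the $\sigma_j$ are independent signs. Given $x$, this measure is supported on at most $4m$ points and is $V$-subgaussian with $V=4^{-l-1}\sum_{j\in B_{l+1}}q_l(a_j)^2$. By Jensen's inequality and (5),
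$$\mathbb EV\le2^{-l-1}\cdot16\Pr[\kappa=l]\le8/m.$$
Apply Lemma 2.3(ii) and sum over $l$. ∎

The next estimate concerns a martingale whose support is chosen adaptively. In general Rademacher complexity does not control such martingales. Here it does, because a new anchor usually waits a long time before it is used.

**Lemma 4.4.** $\mathbb E\|\mathcal M\|_{\mathcal F}\le c\,\varepsilon\log^3(2m)$.

*Proof.* For $t\in(0,1]$ and an integer $r\ge0$, let $(t_r,t_r+2^{-r}]$ be the dyadic interval of length $2^{-r}$ that contains $t$. Define the *depth* of slot $j$ at time $t$ as the least $r$ such that $j$ is not touched during $(t_r,t)$. The depth is finite and is determined by the walk before time $t$.

For a type $l$ and a dyadic interval $\Gamma$ of length $2^{-r}$, let $\mathcal M_{l,\Gamma}$ be the part of the compensated sum (6) that comes from times in $\Gamma$ and from edges that use a slot of $B_{l+1}$ of current depth $r$. Let $N_{l,\Gamma}$ be the number of jumps in this part. Then $\mathcal M=\sum_{l,\Gamma}\mathcal M_{l,\Gamma}$.

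The measure $\mathcal M_{l,\Gamma}$ is supported on the anchors that occupy $B_{l+1}$ at the start of $\Gamma$. Condition on the walk up to that time. Since $\|J(e)\|_1\le2^{1-l}$, Lemmas 2.4 and 2.3(ii) give the first bound below, and the triangle inequality gives the second:
$$\mathbb E\|\mathcal M_{l,\Gamma}\|_{\mathcal F}\le c\,2^{-l}\min\Big\{\log(2m)\sqrt{H\,\mathbb EN_{l,\Gamma}},\ \ \mathbb EN_{l,\Gamma}\Big\}.\tag{7}$$

We claim that for every $r$,
$$\sum_{|\Gamma|=2^{-r}}\mathbb EN_{l,\Gamma}\le12\cdot2^{-r}\cdot4^l/m.\tag{8}$$
For $r=0$ this follows from Lemma 4.1(i). For $r\ge1$, a slot can have depth $r$ during $\Gamma$ only if $\Gamma$ is the right half of its dyadic parent and the slot was touched during the left half. These slots are known at the start of $\Gamma$. By Lemma 4.2, each of them contributes at most $2^{-r}$ jumps to $N_{l,\Gamma}$ in expectation. So the left side of (8) is at most $2^{-r}\,\mathbb EK_{l+1}$, and Lemma 4.1(ii) proves the claim.

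There are $2^r$ intervals of length $2^{-r}$. By the first bound in (7), the Cauchy–Schwarz inequality and (8), each pair $(l,r)$ contributes at most
$$c\,2^{-l}\log(2m)\sqrt{H\cdot12\cdot4^l/m}\le c\,\varepsilon\log(2m).$$
We use this for the $(L+1)^2$ pairs with $r\le L$. By the second bound in (7), all pairs with $r>L$ together contribute at most $c\sum_{l\le L}2^{l-L}/m\le c\,\varepsilon$. ∎

The last estimate is the reason for slowing down the jumps that touch small blocks.

**Lemma 4.5.** *For every $T\in[0,1]$, $\ \mathbb E\|P_{X_T}-P_{X_0}\|_{\mathcal F}\le c\,\varepsilon\log^{3/2}(2m)$.*

*Proof.* The norm is at most 1, so assume that $\varepsilon<1$. Put $\tau_h=\varepsilon m2^{-h}$, so that
$$H/\tau_h^2=4^h/m.\tag{9}$$
We have $\tau_0\ge1$ and $\tau_L\le\varepsilon<1$. Let $h_0$ be the largest $h$ with $\tau_h\ge1$. Below, $h$ ranges over $h_0<h\le L$. In this range (9) shows that $4^h/m\ge1$.

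*Step 1: a chain of approximations.* Let $f$ attain the norm. Let $U_h\subseteq B_h$ be the set of slots that are not touched during $[0,T]$, and let $W_h$ be the set of their anchors. Choose $g_h\in\mathcal N(\tau_h,W_h)$ within $\tau_h$ of $f$ on $W_h$. Define functions on $Z$ by $f_{h_0}=0$ and
$$f_h=f_{h-1}+\Delta_h,\qquad\Delta_h=\operatorname{clip}_{[-15\tau_h,\,15\tau_h]}(g_h-f_{h-1}).$$

Let $E_h=\{z:|f(z)-g_h(z)|>5\tau_h\}$. If $|f_{h-1}(z)-f(z)|\le5\tau_{h-1}$ and $z\notin E_h$, then no clipping occurs at $z$, and $|f_h(z)-f(z)|\le5\tau_h$. If $h$ is the first level with $z\in E_h$, then the error at $z$ is at most $10\tau_h$ before this level and changes by at most $30\tau_h$ afterwards. Hence, pointwise,
$$|f-f_L|\le5\tau_L+40\sum_h\tau_h\,\mathbb 1_{E_h}.\tag{10}$$

*Step 2: the approximation error.* By stationarity, given the dataset of $X_0$, the anchors in $B_h$ at time 0 are independent samples from $P_{X_0}$. At most $K_h$ of them satisfy $|f-g_h|>\tau_h$. Lemma 2.2, Lemma 4.1(ii) and (9) give
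$$\mathbb E\,P_{X_0}(E_h)\le2^{-h}\big(2\,\mathbb EK_h+8H/\tau_h^2\big)\le14\cdot2^h/m=14\,\varepsilon/\tau_h.$$
The same argument applies at time $T$. By (10),
$$\mathbb E\big|(P_{X_T}-P_{X_0})(f-f_L)\big|\le c\,\varepsilon\log(2m).\tag{11}$$

*Step 3: the increments.* Let $\mathcal M^\to$ be the compensated sum of the jumps of $P_{X_t}$ on $[0,T]$, and let $\mathcal M^\leftarrow$ be the same object for the reversed walk $X_{T-t}$. The two compensators are equal, since they integrate the same function of the vertex along the same path. Subtracting gives the decomposition of [LZ88],
$$P_{X_T}-P_{X_0}=\tfrac12\big(\mathcal M^\to-\mathcal M^\leftarrow\big).\tag{12}$$
By Lemmas 2.4 and 4.1(iii), given $X_0$ the measure $\mathcal M^\to$ is $V$-subgaussian, with $\mathbb EV\le16/m$. The same holds for $\mathcal M^\leftarrow$ given $X_T$.

Given $X_0$, the function $\Delta_h$ is determined by the pairs $(U_i,g_i)$ for $h_0<i\le h$. Define a distribution $p$ on its possible values by generating these pairs as follows. Omit each slot of $B_i$ from $U_i$ independently with probability $1/(2^i+1)$. Read $W_i$ from $X_0$, and choose $g_i$ uniformly from $\mathcal N(\tau_i,W_i)$. The true set $U_i$ omits at most $K_i$ slots, so
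$$\mathbb E\ln\frac2{p(\Delta_h)}\le\ln2+\sum_{i=h_0+1}^h\Big(1+\ln(2^i+1)\,\mathbb EK_i+\frac H{\tau_i^2}\Big)\le c\,\frac{4^h}m\log(2m).$$
Lemma 2.3(i) now gives
$$\mathbb E|\mathcal M^\to\Delta_h|\le c\,\tau_h\sqrt{\frac1m\cdot\frac{4^h}m\log(2m)}=c\,\varepsilon\sqrt{\log(2m)}.$$

The slots in $U_i$ hold the same anchors at times $0$ and $T$. So $W_i$ can equally be read from $X_T$, and the same bound holds for $\mathbb E|\mathcal M^\leftarrow\Delta_h|$. Since $f_L=\sum_h\Delta_h$, summing over $h$ and using (11) and (12) proves the lemma. ∎

It remains to evaluate $\mathcal J$ in both directions of time.

*Proof of Proposition 3.2.* Let $\hat f$ minimize $P_{X_1}f$ over $\mathcal F$, with ties broken by a fixed rule. It is a function of the starting point of the reversed walk. For that walk, $\mathcal J$ is the sum of $J(e)$ over the jumps that leave corrupted vertices. Write $Q_x$ for $Q_{s'}$ when $x=(s',a)_1$. Lemma 4.2 and the mean-zero property in Lemma 2.4 give
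$$\mathbb E[\mathcal J\hat f]=\int_0^1\mathbb E\big[\mathbb 1\{X_t\text{ corrupted}\}\,Q_{X_t}\hat f\big]\,dt\ \ge\ \tfrac12\,\mathbb E\,\phi(Q_{S'}).$$

In forward time we use (6). By the choice of $\hat f$, for every $t$,
$$P_{X_t}\hat f\le\phi(P_{X_t})+2\|P_{X_t}-P_{X_1}\|_{\mathcal F}.$$
Therefore
$$\mathbb E[\mathcal J\hat f]\le\tfrac12\,\mathbb E\,\phi(P_S)+\mathbb E\|\mathcal M\|_{\mathcal F}+\mathbb E_{x\text{ clean}}\|\tilde P_x-P_x\|_{\mathcal F}+2\sup_t\mathbb E\|P_{X_t}-P_{X_1}\|_{\mathcal F}.$$
By Lemmas 4.3–4.5 and stationarity, the last three terms total at most $c\,\varepsilon\log^3(2m)$. Comparing the two bounds on $\mathbb E[\mathcal J\hat f]$ gives $G\le c\,\rho_m\log^4(2m)$. ∎

## 5 Lower Bounds

In this section we prove Proposition 1.4. We use one observation twice. If $M$ is $\gamma$-stable and $P,P'$ have total variation distance $\eta$, then coupling the samples gives
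$$\big|\mathbb E_{s\sim P^n}M(s,z)-\mathbb E_{s\sim P'^n}M(s,z)\big|\le\gamma n\eta\quad\text{for all }z.\tag{13}$$

*Proof of (a).* Let $z_1,\dots,z_m$ attain $\mathfrak R_m$. Divide $[n]$ into $m$ groups of size $q=\lfloor n/m\rfloor$ and some groups of size one. Assign $z_j$ to the $j$-th of the first $m$ groups, and arbitrary points to the others. Independently for each group, fill it either with its point $z$ or with $z^*$, with equal probability. The resulting dataset satisfies
$$\mathbb E\,\phi(P_s)\le\tfrac12-\tfrac{qm}n\,\mathfrak R_m\le\tfrac12-\tfrac12\mathfrak R_m.$$
Fix a position $i$, and obtain $s'$ by redrawing the group of $i$. Then $M^+(s,s_i)\ge\ell_A(s',s_i)-\gamma q$. Since $s_i$ is independent of $s'$, we have $\mathbb E\,\ell_A(s',s_i)=1/2$. Hence $\alpha\ge\mathfrak R_m/2-\gamma q$. ∎

For (b) we use the mod 2 homology cover of a graph of large girth, a construction taken from coarse geometry [AGS12]. The final averaging argument is the one used to show that such graphs lack property A [Wil11].

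*Proof of (b).* Let $k=\lceil n^{2/3}\rceil$, and take a finite connected 3-regular graph with edge set $E$ and girth greater than $12k$.

Color the edges independently and uniformly with $k$ colors. A given path of $k$ edges has at most $k/64$ colors with probability at most $2^k64^{-k}$. It shares an edge with at most $k^22^k$ other such paths. By the Lovász local lemma, there is a coloring $E=E_1\cup\dots\cup E_k$ in which every path of $k$ edges has more than $k/64$ colors.

Fix a vertex $v_0$. A model is a vector $x\in\mathbb F_2^E$ whose boundary modulo 2 is $v_0+v$ for some vertex $v=v(x)$. There are two kinds of examples.

- A pair $(i,y)$ with $i\in[k]$ and $y\in\mathbb F_2^{E_i}$ has loss $k^{-1/2}\,\mathbb 1\{x|_{E_i}\ne y\}$.
- A directed edge $(a,b)$ has loss $\mathbb 1\{v(x)\in T_{ab}\}$. Here $T_{ab}$ is the set of vertices within distance $k$ of $b$ that are closer to $b$ than to $a$.

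For the first kind, the loss is a constant minus an inner product of two unit vectors in $\mathbb R^Z$. So the Rademacher complexity is at most $1/\sqrt m$.

For the second kind, consider a vertex set shattered by the sets $T_{ab}$. It lies in a ball of radius $k$. All relevant edges $(a,b)$ lie in the concentric ball of radius $2k+1$, which is an isometrically embedded tree. In a tree, $T_{ab}$ is the intersection of a ball with one side of an edge. Balls in a tree shatter no three points, and sides of edges shatter no four. Thus the sets $T_{ab}$ have VC dimension $O(1)$, and so does the dual system. Adding the two contributions gives $\mathfrak R_m=O(1/\sqrt m)$.

Suppose that $\ell_A$ is its own $(\gamma,\alpha)$-majorant. If $\alpha+\gamma>1/(256\sqrt k)$ we are done, so assume otherwise. Let $P^x$ be uniform on the $k$ examples $(i,x|_{E_i})$. Let $\hat x$ be the output of $A$ on a sample from $P^x$, and let $p_x$ be the law of $v(\hat x)$.

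By (1), the expected loss of $\hat x$ is at most $\alpha+\gamma$. By Markov's inequality, with probability at least $3/4$ the vectors $x$ and $\hat x$ differ in at most $k/64$ colors. The support of $x+\hat x$ contains a path from $v(x)$ to $v(\hat x)$, and in that event the path has fewer than $k$ edges.

Let $b=v(x)$. Every vertex within distance $k$ of $b$ lies in $T_{ab}$ for at least two of the three neighbors $a$ of $b$. The three sets $T_{ba}$ are disjoint. Hence
$$\sum_{a\sim b}p_x(T_{ab})\ge\tfrac32,\qquad\sum_{a\sim b}p_x(T_{ba})\le1.$$
Adding the edge $ab$ to $x$ gives a model $x'$ with $v(x')=a$, and $(x,a)\mapsto(x',b)$ is an involution. Averaging over all pairs $(x,a)$, we find one with $p_x(T_{ab})-p_{x'}(T_{ab})\ge1/6$. The distributions $P^x$ and $P^{x'}$ are at distance $1/k$, so (13) gives $\gamma\ge k/(6n)\ge n^{-1/3}/6$. ∎

For (c) we hide a shattered set, as used in the lower bound of [DF20], behind a model that is optimal whenever this set has noticeable mass.

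*Proof of (c).* Let $k=\max\{4,\lceil n^{1/3}\rceil\}$ and $Z=\{0\}\cup([k]\times\{\pm1\})$. For $b\in\{\pm1\}^k$, define
$$f_b(0)=0,\qquad f_b(j,y)=\tfrac12+\tfrac12\mathbb 1\{b_j\ne y\}.$$
One more model, $f_\perp$, has loss $1/k$ at $0$ and loss $0$ elsewhere.

We first analyze ERM on a sample $s$ of size $m$. Let $p$ and $\hat p$ be the true and empirical masses of $Z\setminus\{0\}$, and let $f^*$ be an optimal model. When ERM returns $f_\perp$, its excess loss is at most $|(P-P_s)(f_\perp-f^*)|$, which has mean $O(m^{-1/2})$. It can return some $f_b$ only if $\hat p\le2/k$, and then there are two cases.

- If $p>4/k$, the loss of $f_b$ is at most $p\le2|p-\hat p|$, which has mean $O(m^{-1/2})$.
- If $p\le4/k$, the excess loss is at most $|(P-P_s)f^*|+\sum_{z\ne0}|P(z)-P_s(z)|$. This has mean at most $m^{-1/2}+\sqrt{2kp/m}=O(m^{-1/2})$.

Now let $M^+$ be a $(\gamma,\alpha)$-majorant for $A$. Let $P^b$ put mass $k^{-2}$ on each $(j,b_j)$ and the remaining mass on $0$. Its optimal loss is $1/(2k)$. Under the average $\bar P$ of these distributions, every model has loss at least $3/(4k)$.

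Put $\bar M_b=\mathbb E_{s\sim(P^b)^n}M^+(s)$. This function dominates a mixture of models, so $\bar P\bar M_b\ge3/(4k)$. By (13), redrawing one sign $b_j$ changes $\bar M_b$ by at most $\gamma n/k^2$ at every point. For uniform $b$ it follows that
$$\mathbb E_b\,P^b\bar M_b\ge\mathbb E_b\,\bar P\bar M_b-\frac1k\cdot\frac{\gamma n}{k^2}\ge\frac3{4k}-\gamma.$$
On the other hand, (1) gives $P^b\bar M_b\le1/(2k)+\alpha+\gamma$. Hence $\alpha+2\gamma\ge1/(4k)$. ∎

## 6 Applications

### 6.1 Learning under Targeted Poisoning

In instance-targeted poisoning [HKM+22, CKMW25], an adversary sees the dataset and the test point, but not the learner's random bits. It then replaces up to $k$ training examples. A bracket limits the effect of all such replacements at once.

**Corollary 6.1.** *Let $n\ge2$ and $1\le k\le n$. Let $A$ and $\alpha=c\,\rho_m\log^4(2m)$ be as in Theorem 1.3 with $m=\lfloor n/k\rfloor$. For every $P$ and every $\delta\le1/2$, with probability at least $1-\delta$ over $s\sim P^n$,*
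$$\mathbb E_{z\sim P}\max_{s':\,d(s,s')\le k}\ell_A(s',z)\le\min_{f\in\mathcal F}Pf+2\alpha+c\Big(\frac\alpha k\log n\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}\Big).$$
*Moreover,*
$$\mathbb E_{s\sim P^n,\,z\sim P}\max_{s':\,d(s,s')\le k}\big|\ell_A(s',z)-\ell_A(s,z)\big|\le4\alpha.$$

*Proof.* We have $\gamma k\le\alpha$. So whenever $d(s,s')\le k$,
$$M^-(s,z)-\alpha\le\ell_A(s',z)\le M^+(s,z)+\alpha.$$
For the first claim, apply (2) to $M^+$ and Hoeffding's inequality to an optimal model. For the second, the maximum is at most $M^+(s,z)-M^-(s,z)+\alpha$. By (1), this has mean at most $2\alpha+2\gamma\le4\alpha$. ∎

The corollary applies to multiclass and structured prediction, clustering and norm-bounded neural networks, with any worst-case Rademacher bound known for the bounded loss in question. The function $M^+(s)$ need not belong to $\mathcal F$ or to any other small class, so it is the stability bound (2) that controls its true mean.

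### 6.2 Stable Real-Valued Prediction

When models predict real numbers and the learner may leave the class, the upper half of a bracket can be used as the predictor.

**Corollary 6.2.** *Let $\mathcal H\subseteq[0,1]^X$, and let $\ell_Y(t,y)\in[0,1]$ be convex and 1-Lipschitz in $t\in[0,1]$. For $m\le n$, let $\alpha=c\,\rho_m\log^4(2m)$, with $\rho_m$ computed for $\mathcal H$. There is a deterministic predictor $h_s\colon X\to[0,1]$ such that $h_s(x)$ is $(\alpha m/n)$-stable and, on every dataset, the empirical loss of $h_s$ exceeds the minimum over $\mathcal H$ by at most $6\alpha$.*

*Proof.* Replace each example $(x,y)$ by three examples $(x,y)$, $(x,+)$ and $(x,-)$, on which $h$ has losses $\ell_Y(h(x),y)$, $h(x)$ and $1-h(x)$. By the contraction inequality, the new problem has Rademacher complexity at most that of $\mathcal H$. Apply Theorem 1.3 to the tripled dataset $\tilde s$, and set $h_s(x)=M^+(\tilde s,(x,+))$. Its stability is $3\cdot\alpha m/(3n)$.

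The two auxiliary losses sum to 1, so $A(\tilde s)$ has excess empirical loss at most $3\alpha$ on $s$. By convexity, so does its mean prediction $\bar h$. Finally, $0\le h_s(x)-\bar h(x)\le(M^+-M^-)(\tilde s,(x,+))$, and the right side averages to at most $3\alpha$ over $s$. The claim follows because $\ell_Y$ is 1-Lipschitz. ∎
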